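# The State-Action Bound for f-Divergence Imitation from Supporting Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Ke et al. that the $f$-divergence between the trajectory distributions of two policies is at least the $f$-divergence between their average state-action distributions. We derive it from the definition of convexity in one chain of two equalities and one termwise inequality. Each state-action pair receives one supporting line of $f$, and these lines are averaged along each trajectory. The proof invokes no data processing, log-sum or Jensen inequality, and forms no joint or conditional distribution. The ingredients are classical, and the contribution is the removal of intermediate steps. The same chain gives the exact gap, which corrects a formula in the original paper, and extends to arbitrary state and action spaces.

**Keywords:** imitation learning, $f$-divergence, convexity

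## 1 Introduction

We consider two ways to compare a learner with an expert. One compares their distributions over whole trajectories. The other compares how often they visit each state-action pair, which is much easier to estimate. Ke et al. [1, Theorem 1] show that, for every $f$-divergence, the second quantity is at most the first. This theorem connects their algorithms to their stated objective. How little is needed to prove it?

Consider a reward function on state-action pairs. Its mean can be computed from visit frequencies, or by averaging along each rollout, and the two answers agree by linearity. The only obstacle to treating a divergence in the same way is that $f$ is not linear.

The key step is therefore to replace $f$, at each pair, by a line that touches it from below. This leaves the state-action divergence unchanged and turns it into a sum of two mean rewards, one for the expert and one for the learner. We then compute these means along trajectories.

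The paper is organized as follows:

1. We state the theorem in the setting of [1] (Section 3).
2. We prove it from the definition of convexity (Section 4).
3. We read off the exact gap, and remove the finiteness and support assumptions (Section 5).

## 2 Related Work

State-action matching underlies GAIL [2] and its extensions to general $f$-divergences [1, 3]. The bound studied here is a case of the data processing inequality [4, 5], for the channel that reports the state-action pair at a uniformly random time. Quoting that inequality only moves the work elsewhere, so we compare with its proofs.

The usual proof passes to a joint distribution of input and output. It checks that this preserves the divergence, identifies the output likelihood ratio as a conditional mean, and applies Jensen's inequality to each conditional distribution [4, 6, 7]. Ke et al. follow this route, through a generalized log-sum lemma and an information loss lemma.

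Sayer and Williamson [8] recently removed the joint distribution. They use Jensen's inequality for the perspective $yf(x/y)$, together with its homogeneity. On a finite set, that form of Jensen's inequality is the generalized log-sum lemma. On general spaces they also need the representation of a divergence as a supremum over finite partitions.

Another approach works with lines below $f$. These give the textbook proof of Jensen's inequality [9, Theorem 3.3] and the variational formula for $f$-divergences [10]. The bound follows from that formula by averaging a discriminator over time and applying Jensen's inequality to the conjugate $f^*$. The closest argument we know is in Lin's notes [11, Section 5.5], where each affine minorant, evaluated at an output, is bounded by a weighted sum of perspective values.

Our proof uses the same idea as this last group. It keeps one line per pair, so no supremum or duality theorem is needed. It averages intercepts together with slopes, so no Jensen step remains. The expression for the gap as an average Bregman divergence is due to Collet [12] and is generalized in [8].

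## 3 Problem Formulation

**Preliminaries.** Fix a Markov decision process with finitely many states and actions and horizon $T$. For a trajectory $\tau=(s_0,a_1,s_1,\dots,a_T,s_T)$, write $z_t=(s_{t-1},a_t)$. Let $P$ and $Q$ be the trajectory distributions of the expert $\pi^*$ and the learner $\pi$. Their average state-action distributions are

$$
p(z)=\frac1T\sum_{t=1}^T\ \sum_{\tau:\,z_t=z}P(\tau),
\qquad
q(z)=\frac1T\sum_{t=1}^T\ \sum_{\tau:\,z_t=z}Q(\tau).
\tag{1}
$$

In the notation of [1], these are $\rho_{\pi^*}(s)\pi^*(a|s)$ and $\rho_\pi(s)\pi(a|s)$. Indeed, $\Pr[z_t=(s,a)]=\Pr[s_{t-1}=s]\,\pi(a|s)$, and $\rho_\pi(s)$ is the time average of the first factor.

**The divergences.** Let $f:[0,\infty)\to\mathbb R\cup\{+\infty\}$ be convex, and finite on $(0,\infty)$. Allowing $f(0)=+\infty$ includes reverse KL. Define

$$
D_f(P,Q)=\sum_\tau Q(\tau)\,f\!\left(\frac{P(\tau)}{Q(\tau)}\right),
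\qquad
D_f(p,q)=\sum_z q(z)\,f\!\left(\frac{p(z)}{q(z)}\right).
$$

As in [1], this definition assumes that $P$ vanishes wherever $Q$ does. By (1), the same then holds for $p$ and $q$. Sums range over the trajectories and pairs that have positive probability under the learner. Every pair on such a trajectory is such a pair.

**Theorem 1 (Ke et al. [1]; proof in Section 4).** *For any two policies and any $f$ as above,*

$$
D_f(p,q)\le D_f(P,Q).
$$

## 4 Proof by Supporting Lines

### 4.1 Lines below a convex function

We need one standard fact, whose proof we include.

**Lemma 1.** *For each $r>0$ there is a line $\alpha u+\beta$ that is at most $f(u)$ for all $u\ge0$ and equals $f(u)$ at $u=r$.*

*Proof.* For $0\le u<r<v$, the definition of convexity rearranges to

$$
\frac{f(r)-f(u)}{r-u}\le\frac{f(v)-f(r)}{v-r}.
$$

Let $\alpha$ be the infimum of the right side over $v>r$. It is finite and lies between the two sides for all such $u$ and $v$. So the line through $(r,f(r))$ with slope $\alpha$ works. ∎

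### 4.2 Averaging the lines along a trajectory

*Proof of Theorem 1.* For each pair $z$, let $\alpha(z)u+\beta(z)$ be the line of Lemma 1 at $p(z)/q(z)$. If $p(z)=0$, take the constant $f(0)$ instead. Then

$$
\begin{aligned}
D_f(p,q)
&=\sum_z\big[\alpha(z)p(z)+\beta(z)q(z)\big]
&&\text{(each line touches } f)\\
&=\sum_\tau\frac1T\sum_{t=1}^T\big[\alpha(z_t)P(\tau)+\beta(z_t)Q(\tau)\big]
&&\text{(substitute (1))}\\
&\le D_f(P,Q).
\end{aligned}
\tag{2}
$$

In the last step, each bracket is at most $Q(\tau)f(P(\tau)/Q(\tau))$. If $p(z_t)>0$, this holds because the line lies below $f$. If $p(z_t)=0$, then $P(\tau)=0$ by (1), and both quantities equal $Q(\tau)f(0)$. ∎

No term equals $-\infty$, so the chain is valid when $f(0)=+\infty$. We did not use differentiability, lower semicontinuity or $f(1)=0$. Taking $z_t=s_{t-1}$ gives the bound for state distributions stated in [1, Appendix A].

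## 5 Consequences

**The gap.** The chain (2) has only one inequality, so its slack is the whole gap. Write $L=P/Q$ and $r=p/q$, and let $\ell_z(u)=\alpha(z)u+\beta(z)$.

**Corollary 1 (compare [12]; proof in Appendix A).** *If $D_f(p,q)<\infty$, then*

$$
D_f(P,Q)-D_f(p,q)
=\mathbb E_{\tau\sim Q}\left[\frac1T\sum_{t=1}^T\Big(f(L(\tau))-\ell_{z_t}(L(\tau))\Big)\right].
\tag{3}
$$

*If $f$ is also strictly convex, the gap vanishes exactly when $L(\tau)=r(z_t)$ for every $t$ and every $\tau$ with $Q(\tau)>0$.*

The second corollary in [1, Appendix A] gives the gap instead as an average of conditional $f$-divergences. That formula is the chain rule when $f(u)=u\log u$, but it fails for general $f$. Appendix A gives a two-step counterexample. The error does not affect Theorem 1.

**General spaces.** Continuous control involves infinite spaces, and a learner that collapses to one mode may miss part of the expert's support. The same chain covers both cases after a truncation.

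**Theorem 2 (Proof in Appendix B).** *Let the state and action spaces be arbitrary measurable spaces. Let $P,Q$ be any probability measures on trajectories of horizon $T$, and let $p,q$ be the time averages of the laws of $z_t$ under $P,Q$. With the standard extension of $D_f$ recalled in Appendix B,*

$$
D_f(p,q)\le D_f(P,Q).
$$

## 6 Discussion

The bound rests on two facts: $f$ has supporting lines, and visit frequencies are linear in the trajectory distribution. Table 1 lists what the routes of Section 2 establish between the definitions and the theorem.

*Table 1. Intermediate steps in the finite setting.*

| Route | Intermediate steps |
|---|---|
| Conditioning [1, 4, 6, 7] | Jensen's inequality; a joint distribution with the same divergence; the ratio as a conditional mean |
| Perspective [8] | Jensen's inequality for the perspective; the visit kernel; homogeneity |
| Variational formula [10] | The duality $f^{**}=f$; the variational formula; Jensen's inequality for $f^*$ |
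| Section 4 | Existence of a supporting line |

We do not claim a new principle. One reaches (2) by expanding the textbook proof of Jensen's inequality inside the conditioning argument and cancelling the normalizations. The best earlier proofs are already short on finite spaces, so the saving there is modest, and it is smallest relative to [11]. On general spaces the saving is larger, since Appendix B needs neither conditional expectations nor approximation by finite partitions.

## References

1. L. Ke, S. Choudhury, M. Barnes, W. Sun, G. Lee and S. Srinivasa. Imitation learning as $f$-divergence minimization. arXiv:1905.12888, 2019.
2. J. Ho and S. Ermon. Generative adversarial imitation learning. *Advances in Neural Information Processing Systems*, 2016.
3. S. K. S. Ghasemipour, R. Zemel and S. Gu. A divergence minimization perspective on imitation learning methods. *Conference on Robot Learning*, 2019. arXiv:1911.02256.
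4. S. M. Ali and S. D. Silvey. A general class of coefficients of divergence of one distribution from another. *J. Roy. Statist. Soc. B* 28:131–142, 1966.
5. I. Csiszár. Information-type measures of difference of probability distributions and indirect observations. *Studia Sci. Math. Hungar.* 2:299–318, 1967.
6. S. Gerchinovitz, P. Ménard and G. Stoltz. Fano's inequality for random variables. arXiv:1702.05985, 2017.
7. Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*, Chapter 7. Cambridge University Press, 2025.
8. R. Sayer and R. C. Williamson. The data processing inequality, its gap and the connection to conditional expectation. arXiv:2612.07726, 2026.
9. W. Rudin. *Real and Complex Analysis*, 3rd edition. McGraw-Hill, 1987.
10. X. Nguyen, M. J. Wainwright and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inform. Theory* 56(11):5847–5861, 2010.
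11. Z. Lin. Mathematical foundations of statistical distances and divergences. arXiv:2612.09398, 2026.
12. J.-F. Collet. An exact expression for the gap in the data processing inequality for $f$-divergences. *IEEE Trans. Inform. Theory* 65(7), 2019.

## Appendix A. The Gap Between the Two Divergences

*Proof of Corollary 1.* The bracket in the second line of (2) equals $Q(\tau)\ell_{z_t}(L(\tau))$. Subtracting that line from $D_f(P,Q)$ gives (3), and every summand is nonnegative.

Now let $f$ be strictly convex. If $r(z_t)>0$, the supporting line meets $f$ only at $r(z_t)$, so the summand vanishes exactly when $L(\tau)=r(z_t)$. If $r(z_t)=0$, then $L(\tau)=0$ and the summand vanishes. ∎

**A counterexample to the conditional formula.** In our notation, the gap stated in [1, Appendix A] is

$$
\sum_z p(z)\,D_f\big(P(\cdot\mid z),Q(\cdot\mid z)\big),
\tag{4}
$$

where $z$ is the pair at a uniformly random time. Take one state, two actions $a,b$, horizon $T=2$ and $f(u)=(u-1)^2$. The expert always plays $a$, and the learner plays uniformly. On the trajectories $(aa,ab,ba,bb)$ and the actions $(a,b)$,

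$$
P=(1,0,0,0),\quad Q=(\tfrac14,\tfrac14,\tfrac14,\tfrac14),\qquad p=(1,0),\quad q=(\tfrac12,\tfrac12).
$$

Thus $D_f(P,Q)=3$ and $D_f(p,q)=1$, so the gap is $2$. Formula (3) gives $\frac14(4+2+2+0)=2$. However, $P(\cdot\mid a)=(1,0,0,0)$ and $Q(\cdot\mid a)=(\frac12,\frac14,\frac14,0)$, so (4) equals $1$.

## Appendix B. Arbitrary Spaces and Supports

Put $f'(\infty)=\lim_{u\to\infty}f(u)/u$, and use the convention $0\cdot\infty=0$. For $x\ge0$ define

$$
F(x,y)=yf(x/y)\quad(y>0),\qquad F(x,0)=xf'(\infty).
$$

Let $M=P+Q$ and $m=p+q$. Choose densities $X=dP/dM$ and $x=dp/dm$ with values in $[0,1]$, and put $Y=1-X$ and $y=1-x$. The standard definition is

$$
D_f(P,Q)=\int F(X,Y)\,dM,\qquad D_f(p,q)=\int F(x,y)\,dm.
$$

Any line $\alpha u+\beta$ below $f$ satisfies

$$
\alpha v+\beta w\le F(v,w)\qquad\text{for all }v,w\ge0.
\tag{5}
$$

For $w>0$, evaluate the line at $v/w$. For $w=0$, use $\alpha\le f'(\infty)$. In particular, both integrands are bounded below.

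*Proof of Theorem 2.* Subtracting a supporting line from $f$ changes both divergences by the same constant. We may therefore assume $f\ge0$, and hence $F\ge0$. Define

$$
(\alpha(z),\beta(z))=
\begin{cases}
\text{the coefficients from Lemma 1 at } x(z)/y(z) & \text{if } 0<x(z)<1,\\
(0,f(0)) & \text{if } x(z)=0,\\
(f'(\infty),0) & \text{if } x(z)=1.
\end{cases}
$$

These functions are measurable, because the slope in Lemma 1 is nondecreasing in $r$ and $f$ is continuous on $(0,\infty)$. They never equal $-\infty$, and $\alpha x+\beta y=F(x,y)$ everywhere.

For each $t$ we have

$$
\alpha(z_t)X+\beta(z_t)Y\le F(X,Y)\qquad M\text{-almost everywhere}.
\tag{6}
$$

Where $0<x(z_t)<1$, this is (5). The event $\{x(z_t)=0\}$ has $P$-probability at most $T\,p(\{x=0\})=0$. So $X=0$ almost everywhere on it, and both sides of (6) equal $f(0)$. In the same way, $Y=0$ almost everywhere on $\{x(z_t)=1\}$, and both sides equal $f'(\infty)$.

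Let $B_n=\{z:\alpha(z)\ge-n,\ \beta(z)\ge-n\}$. On $B_n$ both coefficients are bounded below, so their integrals can be added. The chain (2) becomes

$$
\begin{aligned}
\int_{B_n}F(x,y)\,dm
&=\int_{B_n}\alpha\,dp+\int_{B_n}\beta\,dq\\
&=\frac1T\sum_{t=1}^T\int_{\{z_t\in B_n\}}\big[\alpha(z_t)X+\beta(z_t)Y\big]\,dM
\;\le\; D_f(P,Q),
\end{aligned}
$$

where the last step uses (6) and $F\ge0$. The sets $B_n$ increase to the whole space, so monotone convergence completes the proof. ∎
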